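\documentclass[11pt, draftcls, onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\vc}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Proof and a Repair of the Recovery Guarantee for Matching Pursuit with Tree Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching pursuit with a tree pruning (TMP) is a sparse recovery algorithm of Lee, Kwon, Choi, and Shim. Its recovery guarantees for an underdetermined $M \times N$ system involve the restricted isometry constant $\delta_M$, and their original proofs rely on a false correlation bound. In this paper, we derive both the noiseless and the noisy guarantee from one elementary inequality, $\delta_2+\delta_M \ge 1$. The proof shows that the guarantees hold vacuously, since no matrix with $M<N$ meets their hypotheses. For square matrices the hypotheses can be met, and we show that both statements are then false. Finally, we prove a guarantee that is not vacuous. If TMP completes each path iteratively, by exchanging indices, then both statements hold for all $M$ and $N$, with the original constants and with no assumption on $\delta_M$.
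\end{abstract}

\begin{IEEEkeywords}
Compressive sensing, tree search, support recovery, restricted isometry constant.
\end{IEEEkeywords}

\section{Introduction}

Compressive sensing seeks to recover a vector $\vc{x} \in \mathbb{R}^N$ with $K$ nonzero entries from $M<N$ measurements
\begin{equation}
\vc{y} = \bPhi \vc{x} + \vc{v},
\end{equation}
where $\bPhi \in \mathbb{R}^{M \times N}$ is the sensing matrix and $\vc{v}$ is noise. Greedy algorithms build an estimate of the support $T$ of $\vc{x}$ step by step. Since an early mistake can be costly, several methods keep many estimates in a tree \cite{cotter,astar,mmp}. The tree has to be pruned in practice, and a recovery guarantee should account for the pruning \cite{comments}.

For the \emph{matching pursuit with a tree pruning} (TMP) \cite{tmp,tmpisit}, Lee, Kwon, Choi, and Shim state such a guarantee in the noiseless case \cite[Th.~3.9]{tmp} and in the noisy case \cite[Th.~3.18]{tmp}. Their argument uses six correlation estimates, each with its own appendix, and a comparison of residuals. Two of the estimates are incorrect (see Section~\ref{sec:discussion}). We are not aware of another proof or of a published correction.

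The purpose of this paper is to give a short proof of these two theorems and to determine what they say about the algorithm. Our results are as follows.
\begin{enumerate}
\item For $M<N$, the setting of \cite{tmp}, both theorems follow as stated from the inequality $\delta_2+\delta_M\ge1$ between restricted isometry constants. The entire proof consists of Lemma~\ref{lem:key} and Theorems~\ref{thm:noiseless} and~\ref{thm:noisy}. We stress that it works by showing that the hypotheses are never satisfied.
\item The restriction $M<N$ cannot be removed, because TMP fails on some square matrices arbitrarily close to the identity (Theorem~\ref{thm:counter}). Replacing $\delta_M$ by a constant of fixed order does not help either.
\item A footnote in \cite{tmp} allows paths to be completed in several iterations instead of one. For one such completion rule, we prove both theorems for all $M$ and $N$, under weaker hypotheses that underdetermined matrices can satisfy (Theorem~\ref{thm:repair}).
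\end{enumerate}

The proofs use only elementary linear algebra, but several ideas in them have precedents. Lemma~\ref{lem:key} is a variant of the diagonal dominance argument behind the coherence bound on the spark \cite{donoho}, with the smallest entry of a null vector in place of the largest. General lower bounds on restricted isometry constants are due to Sarvotham and Baraniuk \cite{sarvotham}. Their Theorem~4, which rests on an identity of Thompson for singular values of submatrices, can also be used to exclude the noiseless hypothesis when $M\ge3$. Exchanging indices is an established technique with its own recovery guarantees \cite{ompr,swap,olsr}. In analyzing it, we use the descent computation of Jain, Tewari, and Dhillon \cite{ompr}, followed by a stable point argument in the spirit of Cartis and Thompson \cite{cartis}. Our treatment of the pre-selection is a condensed form of that in \cite{gomp,tmp}.

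Section~\ref{sec:tmp} recalls the algorithm, and Section~\ref{sec:analysis} proves the recovery guarantees. Section~\ref{sec:counter} presents the counterexample, and Section~\ref{sec:conclusion} concludes.

\section{Matching Pursuit with a Tree Pruning}
\label{sec:tmp}

We write $\phi_j$ for the $j$-th column of $\bPhi$, $\bPhi_S$ for the submatrix with column set $S$, $\vc{e}_j$ for a standard basis vector, and $\vc{1}_S=\sum_{j\in S}\vc{e}_j$. A prime denotes the transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. The \emph{residual} and the \emph{cost} of an index set $S$ are
\[
\vc{r}_S=\vc{y}-\bPhi_S\bPhi_S^\dagger\vc{y},
\qquad
J(S)=\|\vc{r}_S\|=\min_{\vc{u}}\|\vc{y}-\bPhi_S\vc{u}\|.
\]
We call $|\phi_j'\vc{r}_S|$ the \emph{correlation} of $j$ with $\vc{r}_S$. Throughout, $|T|=K\ge1$.

\subsection{Pre-selection}

The first stage produces a set $\Theta$ of indices on which the tree may branch. As in the analysis of \cite{tmp}, it is computed by generalized orthogonal matching pursuit (gOMP) \cite{gomp}. Starting from the empty set, each of $K$ iterations adds the $L$ new indices most correlated with the current residual.

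\subsection{Tree Search with Pruning}

A \emph{path} in layer $i$, $1\le i\le K$, is a set $S$ obtained by adding one new element of $\Theta$ to a surviving path of layer $i-1$. Layer $0$ consists of the empty path. Each path is completed to a \emph{candidate} $\Lambda(S)$ of size $K$ by adding a \emph{noncausal set}, namely the $K-i$ indices outside $S$ most correlated with $\vc{r}_S$. These indices need not lie in $\Theta$. The path survives if $J(\Lambda(S))\le\epsilon_i$. Here $\epsilon_1$ is large, say $\epsilon_1\ge\|\vc{y}\|$, and for $i\ge2$ the threshold $\epsilon_i$ is the least cost of a candidate in the earlier layers. Ties are broken arbitrarily.

Following \cite[Sec.~II-B]{tmp}, the output is a candidate of least cost among those computed.\footnote{The pseudocode in \cite[Table~I]{tmp} returns the last surviving candidate instead. Theorems~\ref{thm:noiseless}, \ref{thm:noisy}, and~\ref{thm:counter} hold under either convention. Theorem~\ref{thm:repair} uses the least-cost convention.}

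Footnote~4 of \cite{tmp} permits an iterative choice of the noncausal set without fixing a rule. We consider the following one. Start from $\Lambda(S)$ as above. As long as the cost can be strictly lowered by replacing one index of $\Lambda(S)\setminus S$ with an index outside $\Lambda(S)$, make such a replacement. This stops because there are finitely many candidates. We call the resulting algorithm \emph{TMP with exchanges}. The name TMP alone always refers to the one-step rule.

\section{Performance Analysis}
\label{sec:analysis}

In this section, we first prove the two theorems of \cite{tmp} and then turn to TMP with exchanges.

\begin{definition}[\cite{candes}]
The restricted isometry constant $\delta_s$ of $\bPhi$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|\vc{u}\|^2\le\|\bPhi\vc{u}\|^2\le(1+\delta)\|\vc{u}\|^2
\]
for all $\vc{u}$ with at most $s$ nonzero entries.
\end{definition}

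Equivalently, $\delta_s=\max_{|W|\le s}\|\bPhi_W'\bPhi_W-\vc{I}\|$. Hence $\delta_s$ is nondecreasing in $s$ and equals $\delta_N$ for $s\ge N$. Moreover, every off-diagonal block of $\bPhi_W'\bPhi_W$ has norm at most $\delta_{|W|}$. In particular, $|\phi_j'\phi_k|\le\delta_2$ for $j\ne k$.

\begin{lemma}
\label{lem:key}
If $M<N$, then $\delta_2+\delta_M\ge1$.
\end{lemma}
\begin{IEEEproof}
Any $M+1$ columns satisfy a nontrivial linear relation. Relabel them so that the relation reads $\sum_{k=0}^{M}z_k\phi_k=\vc{0}$ with $|z_0|\le|z_k|$ for all $k$. Then
\[
(1-\delta_M)\sum_{k=1}^M z_k^2
\;\le\;\Big\|\sum_{k=1}^M z_k\phi_k\Big\|^2
\;=\;-\sum_{k=1}^M z_0z_k\,\phi_0'\phi_k
\;\le\;\delta_2\sum_{k=1}^M z_k^2 .
\]
Divide by $\sum_{k=1}^M z_k^2$, which is positive by the choice of $z_0$.
\end{IEEEproof}

The bound is sharp. Let $\vc{\Psi}_n\in\mathbb{R}^{n\times(n+1)}$ have as its columns the vertices of a regular simplex, which are unit vectors with pairwise inner products $-1/n$. The Gram matrix of any $s$ of them is $(1+\frac1n)\vc{I}-\frac1n\vc{1}\vc{1}'$, so
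\begin{equation}
\label{eq:simplex}
\delta_s(\vc{\Psi}_n)=\frac{s-1}{n},\qquad 1\le s\le n+1 .
\end{equation}

\subsection{Recovery from Noiseless Measurements}

The bound in \cite[Th.~3.9]{tmp} is $1/3$ if $K<4L$ and $\sqrt L/(\sqrt L+\sqrt K)$ otherwise. In both cases it equals
\[
c_{K,L}=\min\left\{\frac13,\ \frac{\sqrt L}{\sqrt L+\sqrt K}\right\}.
\]

\begin{theorem}[Theorem 3.9 of \cite{tmp}]
\label{thm:noiseless}
Let $M<N$. TMP identifies the support of every $K$-sparse $\vc{x}$ from $\vc{y}=\bPhi\vc{x}$ if
\begin{equation}
\label{eq:noiseless}
\delta_Q<c_{K,L},\qquad Q=\max\{M,L+K\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Since $Q\ge\max\{M,2\}$, condition \eqref{eq:noiseless} gives $\delta_2+\delta_M<2/3$. By Lemma~\ref{lem:key}, no matrix satisfies it.
\end{IEEEproof}

\subsection{Reconstruction from Noisy Measurements}

The noisy guarantee involves the three constants\footnote{We take $\nu$ from \cite[Th.~3.12]{tmp}. Its restatement in \cite[Th.~3.18]{tmp} carries a stray factor $\|\vc{v}\|$, which has no effect on the proof of Theorem~\ref{thm:noisy}.}
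\[
\nu=\frac{(\sqrt K+\sqrt L)\sqrt{1+\delta_{L+K}}}{\sqrt L(1-\delta_K)-\sqrt K\delta_{L+K}},\quad
\mu=\frac{2(1-\delta_K)}{1-3\delta_{2K}},\quad
\omega=\frac{2(1-\delta_K)\sqrt{1+\delta_M}}{1-\delta_K-\delta_{K+1}-\delta_M}.
\]
The denominators are understood to be positive. This is implicit in \cite{tmp}, where inequalities are divided by them, and the statement is false without it (see Section~\ref{sec:discussion}).

\begin{theorem}[Theorem 3.18 of \cite{tmp}]
\label{thm:noisy}
Let $M<N$. TMP identifies $T$ from $\vc{y}=\bPhi\vc{x}+\vc{v}$ if $\nu$, $\mu$, and $\omega$ have positive denominators and
\begin{equation}
\label{eq:noisy}
\min_{j\in T}|x_j|>\max(\nu,\mu,\omega)\,\|\vc{v}\|.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Positivity of the denominator of $\omega$ gives $\delta_2+\delta_M\le\delta_{K+1}+\delta_M<1$. By Lemma~\ref{lem:key}, no matrix satisfies it.
\end{IEEEproof}

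\subsection{Recovery with Exchanges}

The two theorems of \cite{tmp} are now proved. To obtain a guarantee that applies to actual underdetermined matrices, we use one lemma for each stage of the algorithm. In this subsection, $M$ and $N$ are arbitrary.

\begin{lemma}
\label{lem:pre}
If $\nu$ has a positive denominator and $\|\vc{x}\|>\nu\|\vc{v}\|$, then $\Theta\cap T\ne\emptyset$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pre}.
\end{IEEEproof}

\begin{lemma}
\label{lem:swap}
Suppose that $\delta_{2K}<1/3$ and $\min_{j\in T}|x_j|>\mu\|\vc{v}\|$. If $|\Lambda|=K$ and $\Lambda\ne T$, then replacing some index of $\Lambda\setminus T$ with some index of $T\setminus\Lambda$ strictly lowers the cost.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:swap}.
\end{IEEEproof}

\begin{theorem}
\label{thm:repair}
TMP with exchanges identifies $T$ if $\nu$ and $\mu$ have positive denominators and
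\begin{equation}
\min_{j\in T}|x_j|>\max(\nu,\mu)\,\|\vc{v}\|.
\end{equation}
In particular, it identifies the support of every $K$-sparse $\vc{x}$ from $\vc{y}=\bPhi\vc{x}$ if
\begin{equation}
\label{eq:repair}
\delta_{\max\{2K,\,L+K\}}<c_{K,L}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:pre}, layer $1$ contains a path $\{t\}$ with $t\in T$. Every incorrect index in its candidate is noncausal and may be exchanged. By Lemma~\ref{lem:swap}, the exchanges can therefore stop only at $T$. The same lemma shows that no other set of size $K$ minimizes $J$, so $T$ is the output. Finally, \eqref{eq:repair} makes both denominators positive.
\end{IEEEproof}

For all $M$ and $N$, these hypotheses follow from the original ones. In the noisy case, we have only removed $\omega$. In the noiseless case, \eqref{eq:noiseless} forces $M\ge N$ by Lemma~\ref{lem:key}, so that $\delta_Q=\delta_N$ and \eqref{eq:repair} holds. Unlike the original hypotheses, they can be met with $M<N$, as \eqref{eq:simplex} shows for large $n$.

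\section{Counterexample and Discussions}
\label{sec:counter}

\subsection{Setup}

In this section, we show that TMP with the one-step rule can fail on a nearly orthogonal matrix. Let $K\ge7$, $L=2$, $M=N=2K$, and $0<\alpha\le1/(10K)$. Divide the indices into
\[
H=\{1,2,3\},\qquad U=\{4,\dots,K\},\qquad p=K+1,\qquad D=\{K+2,\dots,2K\},
\]
and let $T=H\cup U$. Define the columns by
\[
\phi_j=\vc{e}_j\ \ (j\in T),\qquad
\phi_p=\vc{e}_p+\alpha\vc{1}_T,\qquad
\phi_d=\vc{e}_d+\alpha^3\vc{1}_T\ \ (d\in D).
\]
Take $\vc{x}=\vc{1}_H+\alpha^4\vc{1}_U$ and $\vc{v}=\vc{0}$, so that $\vc{y}=\vc{x}$. The matrix $\bPhi-\vc{I}=\vc{1}_T(\alpha\vc{e}_p+\alpha^3\vc{1}_D)'$ has norm at most $K\alpha$. Hence
\begin{equation}
\label{eq:small}
\delta_N\le2K\alpha+K^2\alpha^2\le3K\alpha<\tfrac13 .
\end{equation}
For small $\alpha$, every hypothesis of Theorems~\ref{thm:noiseless} and~\ref{thm:noisy} other than $M<N$ is thus satisfied.

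\subsection{Results}
\label{sec:discussion}

\begin{theorem}
\label{thm:counter}
On this input, no candidate computed by TMP equals $T$, however ties are broken.
\end{theorem}
\begin{IEEEproof}
We show that the incorrect path $\{p\}$ sets a threshold that no correct path in layer $2$ can meet.

Let $S\subset T$ with $|S|\le2$. Then $\vc{r}_S$ is $\vc{x}$ with its entries in $S$ set to zero. Its entries have sum $\sigma_S\in[1,4)$, and the correlations with it are
\begin{equation}
\label{eq:order}
\underbrace{1}_{\text{on }H\setminus S}
\;>\;\underbrace{\alpha\sigma_S}_{\text{at }p}
\;>\;\underbrace{\alpha^3\sigma_S}_{\text{on }D}
\;>\;\underbrace{\alpha^4}_{\text{on }U\setminus S}.
\end{equation}
Consequently, gOMP first selects two elements of $H$, and then the third together with $p$. Thus $\{p\}$ is a path in layer $1$.

Its residual is $\vc{r}=\vc{x}-\lambda\phi_p$, where $\lambda=\alpha\sigma_\emptyset/(1+K\alpha^2)\in(2\alpha,4\alpha)$. Since $\vc{1}_T'\vc{r}=\sigma_\emptyset-K\alpha\lambda=\lambda/\alpha$, the correlations with $\vc{r}$ are
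\begin{equation}
\label{eq:order2}
\underbrace{1-\alpha\lambda}_{\text{on }H}
\;>\;\underbrace{\alpha\lambda-\alpha^4}_{\text{on }U}
\;>\;\underbrace{\alpha^2\lambda}_{\text{on }D}.
\end{equation}
So $\Lambda(\{p\})$ contains all of $T$ except one element of $U$. Its cost is at most $\alpha^4$, and hence $\epsilon_2\le\alpha^4$.

Now return to $S\subset T$ with $|S|\le2$. By \eqref{eq:order}, the $K$ indices of $\{p\}\cup D$ all rank above $U\setminus S$, so the noncausal set contains no element of $U$. Thus $\Lambda(S)$ misses at least $K-5\ge2$ elements of $U$. Every vector supported on $\Lambda(S)$ is then at distance at least $\sqrt2\,\alpha^4$ from $\vc{x}$, and \eqref{eq:small} gives
\[
J(\Lambda(S))\ge\sqrt{2(1-\delta_N)}\,\alpha^4>\alpha^4\ge\epsilon_2 .
\]
Therefore no path contained in $T$ yields $T$ in layers $1$ and $2$, and no such path survives layer $2$. Every other path that is examined contains an incorrect index, and so does its candidate.
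\end{IEEEproof}

The example extends to underdetermined systems. Replace $\bPhi$ by the block diagonal matrix $\operatorname{diag}(\bPhi,\vc{\Psi}_n)$ and pad $\vc{x}$ with zeros. The new columns have zero correlation with the residuals in \eqref{eq:order} and \eqref{eq:order2}, so the same proof applies, with $\delta_N$ referring to the square block. By \eqref{eq:simplex} and \eqref{eq:small}, the new matrix has $\delta_s\le\max\{3K\alpha,(s-1)/n\}$ for $s\le n+1$. Hence, for $K\ge7$ and $L=2$, no condition $\delta_s<c$ with $s$ and $c>0$ depending only on $K$ guarantees that TMP succeeds. For small $\alpha$ and large $n$, this matrix also satisfies \eqref{eq:noisy} with only the denominator of $\omega$ negative. The positivity assumption in Theorem~\ref{thm:noisy} is therefore needed.

The error in the original argument lies in \cite[Lemmas~3.6 and~3.13]{tmp}. These bound the \emph{smallest} correlation on $T\setminus S$ from below by a multiple of $\|\vc{x}_{T\setminus S}\|$. Their proofs apply the lower isometry inequality to the row vector $\phi_j'$, for which it does not hold. For $\bPhi=\vc{I}$, $\vc{x}=\vc{1}_{\{1,2,3\}}$, $\vc{v}=\vc{0}$, and $S=\{1\}$, both lemmas would give $1\ge\sqrt2$.

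\section{Conclusions}
\label{sec:conclusion}

We derived the two support recovery theorems for TMP from the inequality $\delta_2+\delta_M\ge1$. They are vacuously true for underdetermined systems and false in general for square ones. These are worst-case statements, and they do not contradict the good performance on random inputs reported in \cite{tmp}. When the noncausal set is refined by exchanges, the original constants give a guarantee that is not vacuous. That guarantee uses only the first layer of the tree, and we have not bounded the running time of the exchanges. Whether the deeper layers allow a weaker recovery condition is a question for further study.

\appendices

\section{Proof of Lemma \ref{lem:pre}}
\label{app:pre}

Suppose that the set $I$ of $L$ indices chosen in the first iteration of gOMP is disjoint from $T$. Each correlation with $\vc{y}$ on $I$ is at least each one on $T$, so $\sqrt L\,\|\bPhi_T'\vc{y}\|\le\sqrt K\,\|\bPhi_I'\vc{y}\|$. Substituting $\vc{y}=\bPhi_T\vc{x}_T+\vc{v}$, we get
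\[
\sqrt L\left[(1-\delta_K)\|\vc{x}\|-\sqrt{1+\delta_{L+K}}\,\|\vc{v}\|\right]
\le
\sqrt K\left[\delta_{L+K}\|\vc{x}\|+\sqrt{1+\delta_{L+K}}\,\|\vc{v}\|\right].
\]
This rearranges to $\|\vc{x}\|\le\nu\|\vc{v}\|$, a contradiction.

\section{Proof of Lemma \ref{lem:swap}}
\label{app:swap}

Put $\delta=\delta_{2K}$, $A=T\setminus\Lambda$, $B=\Lambda\setminus T$, and $W=T\cup\Lambda$, so that $|A|=|B|\ge1$ and $|W|\le2K$. Let $\vc{z}$ be the least squares estimate supported on $\Lambda$. Its residual $\vc{r}=\vc{y}-\bPhi\vc{z}$ satisfies $\bPhi_\Lambda'\vc{r}=\vc{0}$. Suppose that no exchange between $A$ and $B$ lowers the cost.

For $j\in A$ and $k\in B$, let $a=\phi_j'\vc{r}$ and $\vc{w}=\frac34a\,\vc{e}_j-z_k\vc{e}_k$. The vector $\vc{z}+\vc{w}$ is supported on $(\Lambda\setminus\{k\})\cup\{j\}$. Since $\delta_2<1/3$,
\[
0\le\|\vc{r}-\bPhi\vc{w}\|^2-\|\vc{r}\|^2
\le-\tfrac32a^2+\tfrac43\left(\tfrac9{16}a^2+z_k^2\right)
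=\tfrac43z_k^2-\tfrac34a^2 .
\]
Pairing the elements of $A$ with those of $B$ and summing, we obtain
\begin{equation}
\label{eq:stable}
\|\bPhi_W'\vc{r}\|=\|\bPhi_A'\vc{r}\|\le\tfrac43\|\vc{z}_B\|.
\end{equation}

Next, let $\vc{G}=\bPhi_W'\bPhi_W$, $\vc{g}=\bPhi_W^\dagger\vc{v}$, and $\vc{h}=\vc{x}_W+\vc{g}-\vc{z}_W$. Then $\vc{G}\vc{h}=\bPhi_W'\vc{r}$. This vector vanishes on $B$, so $\|\vc{h}_B\|\le\|(\vc{I}-\vc{G})\vc{h}\|\le\delta\|\vc{h}\|$. As $\vc{z}_B=\vc{g}_B-\vc{h}_B$, inequality \eqref{eq:stable} yields
\[
(1-\delta)\|\vc{h}\|\le\|\vc{G}\vc{h}\|\le\tfrac43\left(\|\vc{g}_B\|+\delta\|\vc{h}\|\right),
\]
that is, $(3-7\delta)\|\vc{h}\|\le4\|\vc{g}_B\|$. Using $\vc{x}_A=\vc{h}_A-\vc{g}_A$, the Cauchy--Schwarz inequality, and $\|\vc{g}\|\le\|\vc{v}\|/\sqrt{1-\delta}$, we find
\[
\|\vc{x}_A\|
\le\frac{4\|\vc{g}_B\|+3\|\vc{g}_A\|}{3-7\delta}
\le\frac{5\|\vc{v}\|}{(3-7\delta)\sqrt{1-\delta}}
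\le\frac{2(1-\delta)}{1-3\delta}\|\vc{v}\|
\le\mu\|\vc{v}\|.
\]
The third inequality holds because $2(1-\delta)^{3/2}\ge2-3\delta$ and
\[
(2-3\delta)(3-7\delta)-5(1-3\delta)=(1-4\delta)^2+5\delta^2>0 .
\]
Since $A\ne\emptyset$, this contradicts $\min_{j\in T}|x_j|>\mu\|\vc{v}\|$.

\end{document}
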